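# Explaining Shallow Neural Networks with Small Weights Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate-distortion function of a classifier counts the input features that must be fixed so that randomising the others hardly changes the score. Macdonald et al. (2020) proved that for ReLU networks with $d$ inputs it is NP-hard to approximate within $d^{1-\alpha}$. We prove this for networks with one hidden layer, bounded path norm and a Euclidean Lipschitz constant tending to zero. It holds even if an explanation with exponentially small distortion exists and almost maximal distortion is accepted. We also sharpen the factor. For an $\ell_p$-Lipschitz constant $L=d^{-\alpha/p}$ the threshold is $\Theta(dL^p)$, and for two hidden layers with unrestricted weights, factors $o(d)$ are W[1]-hard. In contrast, at distortion exactly zero every network with one hidden layer of $m$ neurons admits an $\mathcal O(\log m)$-approximation, which is optimal.

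## 1. Introduction

A natural way to explain a prediction is to name a few input features that essentially determine it. Macdonald et al. (2020) formalised this by a rate-distortion function and showed that, unless $\mathsf P=\mathsf{NP}$, no efficient algorithm approximates it within $d^{1-\alpha}$ for ReLU networks on $[0,1]^d$.

Their reduction rounds the input by ramps whose slope grows with $d$, and then simulates a Boolean circuit. They leave open whether restrictions on the network allow for guarantees. The obvious candidates are small depth and small weights, the latter being known to make feature attributions robust (Lin et al., 2023). This leads to two questions.

> *Q1:* Do small relevant sets become easier to find if the network is shallow and has small weights, and the distortion limit may be exceeded?

> *Q2:* What is the exact order of the best achievable approximation factor?

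We answer *Q2* for Lipschitz networks with polynomially small constant, for unrestricted networks, and for shallow networks at distortion zero. Our answer to *Q1* is negative.

> Unless $\mathsf P=\mathsf{NP}$, no efficient algorithm can tell whether a network with one hidden layer and bounded path norm has an almost perfect explanation of size $d^\alpha$, or no useful explanation of size $0.99\,d$.

**Notation** We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for a vector of ones, and $\varrho(t)=\max\{0,t\}$. The restriction of a vector $\mathbf q$ to an index set $S$ is $\mathbf q_S$, and $q(S)=\sum_{i\in S}q_i$. Weights, signals and the fixed parameters $\alpha,\eta,\epsilon,\epsilon'$ are rational.

## 2. From Distortion Limits to Distortion Gaps

Let $\Phi\colon[0,1]^d\to[0,1]$, $\mathbf x\in[0,1]^d$ and $S\subseteq[d]$. The *obfuscation* $\mathbf y$ agrees with $\mathbf x$ on $S$. Its remaining components, which we call *free*, are independent and uniform on $[0,1]$. Following Macdonald et al. (2020), set

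$$D(S)=\tfrac12\,\mathbb E\big[(\Phi(\mathbf x)-\Phi(\mathbf y))^2\big],\qquad R(\epsilon)=\min\{|S|:D(S)\le\epsilon\}.$$

Every set has distortion at most $\frac12$. Hardness that comes only from comparing $D(S)$ with a sharp limit says little about practice, so we let algorithms exceed the limit.

**Definition 2.1.** Let $0\le\epsilon\le\epsilon'<\frac12$. An algorithm *achieves the factor $c$ for $(\epsilon,\epsilon')$* if, given $\Phi$ and $\mathbf x$, it returns a set $S$ with $D(S)\le\epsilon'$ and $|S|\le cR(\epsilon)$. A randomised algorithm has to do so with probability at least $\frac23$.

Theorem 4.1 of Macdonald et al. (2020) concerns $\epsilon=\epsilon'$. For Boolean circuits, hardness with a gap goes back to Wäldchen et al. (2019). Kozachinskiy (2023) obtained a nearly maximal gap for decision trees, assuming that SAT has no quasi-polynomial algorithm. Further inapproximability results for networks are due to Bassan et al. (2025; 2026). Explanations that preserve a class label under all completions are $\Sigma_2^p$-hard to approximate for circuits (Blanc et al., 2022), and $\Sigma_2^p$-hard to minimise for additive models with interactions of constant order (Refaeli et al., 2026). To our knowledge, none of these results covers one hidden layer with bounded weight norms.

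## 3. Computational Complexity

### 3.1. Shallow Network Functions

A *shallow network* of width $m\geq1$ is a function $\Phi\colon[0,1]^d\to[0,1]$ given as

$$\Phi(\mathbf y)=b_0+\sum_{j=1}^m a_j\,\varrho(\langle\mathbf w_j,\mathbf y\rangle+b_j).$$

The output is neither clipped nor thresholded, since that would be a second nonlinear layer. Put $\omega_l=\sum_j|a_j||w_{j,l}|$. The *path norm* is $\|\boldsymbol\omega\|_1$, a standard measure of capacity (Neyshabur et al., 2015).

We denote the Lipschitz constant with respect to the $\ell_p$-norm by $\operatorname{Lip}_p$. Since $|\Phi(\mathbf y)-\Phi(\mathbf y')|\le\sum_l\omega_l|y_l-y_l'|$, Hölder's inequality gives

$$\operatorname{Lip}_p(\Phi)\le\|\boldsymbol\omega\|_1^{1-1/p}\,\|\boldsymbol\omega\|_\infty^{1/p}.\tag{1}$$

### 3.2. Inapproximability with One Hidden Layer

**Theorem 3.1.** *For every $\eta\in(0,\frac12)$ there is a constant $C$ such that the following holds for every $\alpha\in(0,1)$. Let $\mathbf x=\mathbf 1$, and consider shallow networks with width at most $d^\alpha$, path norm at most $C$, and $\operatorname{Lip}_p(\Phi)\le Cd^{-\alpha/p}$ for all $p\in[1,\infty]$. For $d$ above any prescribed constant, it is NP-hard to distinguish between*

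$$R\big(\exp(-d^{\alpha/2})\big)\le d^\alpha\qquad\text{and}\qquad R\big(\tfrac12-\eta\big)>(1-\eta)d .$$

**Corollary 3.2.** *Let $0<\epsilon\le\epsilon'<\frac12$ and $\alpha\in(0,1]$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm achieves the factor $d^{1-\alpha}$ for $(\epsilon,\epsilon')$, even on shallow networks whose path norm is bounded by a constant depending only on $\epsilon'$.*

To see this, apply the theorem with $\alpha/2$ and $\eta=\frac12-\epsilon'$. For large $d$, the returned set has size at most $d^{1-\alpha/2}\le(1-\eta)d$ in the first case, and more than $(1-\eta)d$ in the second.

Our reduction starts from the following problem.

**Definition 3.3.** For $\theta\in(0,1)$, the GAP-3SAT-5 problem is the following.

GIVEN: A CNF formula with $n$ variables and $5n/3$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses.

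DECIDE: Is the formula satisfiable (*Yes*), or does every assignment satisfy at most a fraction $1-\theta$ of the clauses (*No*)?

This promise problem is NP-hard for some constant $\theta$ (Feige, 1998), which we fix. By taking disjoint copies of the formula we may assume that $n$ exceeds any given constant.

We borrow two ideas from Wäldchen et al. (2019): a truth value is encoded by fixing or freeing a block of inputs, and one very large block provides an expensive fallback explanation. Kozachinskiy (2023) already combined such a fallback with a gap version of satisfiability.

The difficulty is to decode the blocks, check the clauses, amplify the gap and attach the fallback in a single layer, while keeping all values in $[0,1]$. We express the last three steps by one polynomial and substitute exponentials for its variables. Each monomial then depends on just one linear form, a classical device from approximation theory (see Pinkus, 1999). The next two lemmas make this precise and are proved in the supplementary material.

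**Lemma 3.4.** *Fix $r\in\mathbb N$ and let $K=6r8^r$. From an instance of GAP-3SAT-5 one can compute in polynomial time a polynomial $H(z_0,\dots,z_n)=\sum_{\boldsymbol\mu}c_{\boldsymbol\mu}\mathbf z^{\boldsymbol\mu}$, with $\mathcal O(n^r)$ monomials and degree at most one in $z_0$, such that*

1. *$0\le H\le1$ on $[0,1]^{n+1}$ and $H(\mathbf 1)=1$;*
2. *$H(z_0,\boldsymbol\sigma)=1$ for all $z_0\in\mathbb R$ if $\boldsymbol\sigma\in\{0,1\}^n$ is a satisfying assignment;*
3. *$H(\mathbf z)\le z_0+(1-\theta)^r$ on $[0,1]^{n+1}$ for a No-instance;*
4. *$\sum_{\boldsymbol\mu}|c_{\boldsymbol\mu}|\le K$, and $\sum_{\boldsymbol\mu}|c_{\boldsymbol\mu}|\mu_i\le K/n$ for all $i\in[n]$.*

**Lemma 3.5.** *For rational $\delta,\tau\in(0,1)$ there are $\lambda>0$ and a function $\psi(t)=\sum_{j=1}^J\gamma_j\,\varrho(j\tau/J-t)$ with rational $\gamma_j$, such that $\psi(0)=1$, $\psi(t)=0$ for $t\ge\tau$, and $|\psi(t)-e^{-\lambda t}|\le\delta$ for all $t\ge0$.*

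*Proof of Theorem 3.1.* Put $\kappa=\eta/10$ and choose $r$ with $(1-\theta)^r\le\kappa$. Take $H$ and $K$ from Lemma 3.4. Take $\psi$ and $\lambda$ from Lemma 3.5 with $\delta=\kappa/K$ and $\tau=\eta/8$. Set $\Gamma=\sum_j|\gamma_j|$ and $C=2K\Gamma$. Apart from $H$, these objects depend only on $\eta$.

*Construction.* Let $B$ and $d$ be integers, specified at the end, with $k:=nB\le\eta d/2$. Partition $[d]$ into blocks $I_1,\dots,I_n$ of size $B$ and a block $I_0$ of size $d-k$. Define

$$t_i(\mathbf y)=\frac1{|I_i|}\sum_{l\in I_i}(1-y_l),\qquad G(\mathbf t)=\sum_{\boldsymbol\mu}c_{\boldsymbol\mu}\,\psi(\langle\boldsymbol\mu,\mathbf t\rangle),\qquad \Phi(\mathbf y)=\frac{G(\mathbf t(\mathbf y))+\kappa}{1+2\kappa}.$$

The $t_i$ are affine, so $\Phi$ has one hidden layer of $\mathcal O(n^r)$ neurons. Since $e^{-\lambda\langle\boldsymbol\mu,\mathbf t\rangle}=\prod_i(e^{-\lambda t_i})^{\mu_i}$, every nonnegative $\mathbf t$ satisfies

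$$\big|G(\mathbf t)-H(e^{-\lambda t_0},\dots,e^{-\lambda t_n})\big|\le K\delta=\kappa.\tag{2}$$

Hence $\Phi$ maps $[0,1]^d$ into $[0,1]$. Moreover, $G(\mathbf t(\mathbf x))=G(\mathbf 0)=H(\mathbf 1)=1$.

*Norms.* For $l\in I_i$ we have $\omega_l\le\Gamma\sum_{\boldsymbol\mu}|c_{\boldsymbol\mu}|\mu_i/|I_i|$. By Lemma 3.4, this is at most $C/(2k)$ if $i\ge1$, and at most $C/(2(d-k))$ if $i=0$. Together with $d-k\geq k$ and (1), this gives

$$\|\boldsymbol\omega\|_1\le C,\qquad\operatorname{Lip}_p(\Phi)\le Ck^{-1/p}.\tag{3}$$

*Yes-instances.* Let $\boldsymbol\sigma$ be a satisfying assignment and let $S$ be the union of the blocks $I_i$ with $\sigma_i=1$. For these blocks $t_i=0$. If $\sigma_i=0$, Hoeffding's inequality gives $t_i\ge\frac14\ge\tau$ except with probability $e^{-B/8}$.

Suppose this holds for all $i$ with $\sigma_i=0$. Then each term of $G$ whose monomial contains such a variable vanishes. Each other term equals $c_{\boldsymbol\mu}$ if $\mu_0=0$, and $c_{\boldsymbol\mu}\psi(t_0)$ if $\mu_0=1$. Thus $G(\mathbf t)=H(\psi(t_0),\boldsymbol\sigma)=1$, and $\Phi(\mathbf y)=\Phi(\mathbf x)$ exactly. We conclude that

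$$|S|\le k,\qquad D(S)\le ne^{-B/8}.\tag{4}$$

*No-instances.* Let $|S|\le(1-\eta)d$. Then $I_0$ has $N\ge\eta d/2$ free components. Except with probability $e^{-N/8}$, we have $\sum_{l\in I_0}(1-y_l)\ge N/4$ and hence $t_0\ge\tau$. In that case $\psi(t_0)=0$, so $e^{-\lambda t_0}\le\delta\le\kappa$. Now (2) and Lemma 3.4 yield $G(\mathbf t)\le3\kappa$, and

$$\Phi(\mathbf x)-\Phi(\mathbf y)\ge\frac{1-3\kappa}{1+2\kappa}\ge1-\frac\eta2 .$$

As soon as $e^{-\eta d/16}\le\eta$, it follows that

$$D(S)\ge\tfrac12\big(1-\tfrac\eta2\big)^2(1-\eta)>\tfrac12-\eta.\tag{5}$$

*Parameters.* Choose $\nu\in\mathbb N$ such that $\nu\alpha$ is an integer and at least $\max\{4,r+1\}$. Set $d=n^\nu$ and $B=n^{\nu\alpha-1}$, so that $k=d^\alpha$ and $B\ge k^{3/4}$. For large $n$ we have $k\le\eta d/2$, the width is at most $k$, and $ne^{-B/8}\le\exp(-k^{1/2})$. The construction takes polynomial time, and (3), (4) and (5) prove the theorem. □

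### 3.3. The Optimal Approximation Factor

Fixing a few components cannot move the score of a Lipschitz function very far. This gives a guarantee for the algorithm that declares either nothing or everything relevant. Our construction shows that this algorithm is optimal up to a constant.

**Theorem 3.6.** *Let $0<\epsilon<\epsilon'<\frac12$, $p\in[1,\infty)$, $\alpha\in(0,1)$ and $L=d^{-\alpha/p}$. There are constants $c_1,c_2>0$ such that, on networks with $\operatorname{Lip}_p(\Phi)\le L$ and for $(\epsilon,\epsilon')$,*

1. *the factor $c_2dL^p$ is achievable in randomised polynomial time, at any depth;*
2. *achieving the factor $c_1dL^p$ is NP-hard, even for shallow networks of bounded path norm.*

*Proof.* Let $\gamma=\epsilon'-\epsilon$. The map $s\mapsto\frac12(\Phi(\mathbf x)-s)^2$ is 1-Lipschitz on $[0,1]$. Using the same random values outside $S$ for both obfuscations, we get $|D(S)-D(\emptyset)|\le L|S|^{1/p}$.

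Estimate $D(\emptyset)$ within $\gamma/4$ by sampling. Return $\emptyset$ if the estimate is at most $\epsilon+3\gamma/4$, and $[d]$ otherwise. In the first case $D(\emptyset)\le\epsilon'$. In the second case $D(\emptyset)>\epsilon+\gamma/2$, so $R(\epsilon)\ge(\gamma/(2L))^p$. This proves the first claim with $c_2=(2/\gamma)^p$.

For the second claim, use the preceding construction with $\eta=\frac12-\epsilon'$, but multiply $B$ by $\lceil C^p\rceil$. Then $k=\lceil C^p\rceil d^\alpha$, and (3) gives $\operatorname{Lip}_p(\Phi)\le L$. Let $c_1=(1-\eta)/\lceil C^p\rceil$, so that $c_1dL^pk=(1-\eta)d$. For large $n$, (4) and (5) show that an algorithm with factor $c_1dL^p$ returns at most $(1-\eta)d$ components exactly on Yes-instances. □

Without a bound on the weights, the factor $d^{1-\alpha}$ still leaves room for guarantees such as $d/\log d$. A second hidden layer rules these out under the assumption $\mathsf{FPT}\ne\mathsf W[1]$. This assumption says that $k$-CLIQUE cannot be decided in polynomial time multiplied by a computable function of $k$ (Downey & Fellows, 1995). For the parameterised complexity of exact explanations see Barceló et al. (2020) and Ordyniak et al. (2024).

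**Theorem 3.7.** *Let $0<\epsilon\le\epsilon'<\frac12$.*

1. *Let $f\colon\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Unless $\mathsf{FPT}=\mathsf W[1]$, no polynomial time algorithm achieves the factor $d/f(d)$ for $(\epsilon,\epsilon')$ on networks with two hidden layers.*
2. *If $\epsilon<\epsilon'$, then for every fixed $q\in\mathbb N$ the factor $\max\{1,d/q\}$ is achievable in randomised polynomial time, at any depth.*

*Proof.* Take a graph on $[d]$ with set of non-edges $\bar E$, and let $k\in[d]$. Choose an integer $M=\mathcal O(d)$ with $d/M\le\min\{\epsilon,\frac12-\epsilon'\}$. For $T\subseteq[d]$ let $\chi_T(\mathbf y)=\varrho\big(1-M\sum_{i\in T}(1-y_i)\big)$, and define

$$Y=\sum_{i\in[d]}\chi_{\{i\}}-\sum_{T\in\bar E}\chi_T-(k-1)+d^2\chi_{[d]},\qquad\Phi=\varrho(Y)-\varrho(Y-1).$$

For $\mathbf x=\mathbf 1$ we have $\Phi(\mathbf x)=1$. Let $S\ne[d]$. With probability at least $1-d/M$, all free components are at most $1-1/M$. Then $\chi_T$ is the indicator of $T\subseteq S$, so $Y=|S|-\bar e(S)-k+1$, where $\bar e(S)$ counts the non-edges within $S$.

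A $k$-clique therefore has distortion at most $\epsilon$, which is also trivially true if it equals $[d]$. If there is no $k$-clique, then $|S|-\bar e(S)\le k-1$, because deleting one endpoint of each non-edge leaves a clique. In this case every $S\ne[d]$ has $D(S)\ge\frac12(1-d/M)>\epsilon'$.

If $f(d)>k$, an algorithm with factor $d/f(d)$ thus returns a proper subset of $[d]$ exactly when a $k$-clique exists. Otherwise $d$ is bounded by a computable function of $k$, and we search exhaustively. This proves the first claim.

For the second, estimate the distortion of all sets with fewer than $q$ elements within $(\epsilon'-\epsilon)/2$. Return a smallest one whose estimate is at most $(\epsilon+\epsilon')/2$. If there is none, then $R(\epsilon)\ge q$ and we return $[d]$. □

With $q=\lceil\log d\rceil$ the last algorithm runs in quasi-polynomial time. One should therefore not expect NP-hardness in the first claim when $\epsilon<\epsilon'$.

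## 4. Tractable Cases

We now show that Theorem 3.1 needs its positive distortion, its polynomial width and its hidden layer.

### 4.1. Distortion Zero

By continuity, $D(S)=0$ means that every completion has exactly the score $\Phi(\mathbf x)$. This is stricter than preserving a class label.

**Theorem 4.1.** *On shallow networks of width $m$ with arbitrary weights, a deterministic polynomial time algorithm achieves the factor $56\log_2(2m)$ for $(0,0)$. For every $\alpha\in(0,1)$, achieving the factor $(1-\alpha)\ln m$ is NP-hard.*

A shallow network is constant only if all its kinks cancel, which can be tested efficiently (cf. Froese et al., 2024). Fixing components can remove a kink in two ways: it can move the kink out of the remaining box, or make it coincide with another kink. The first is a covering condition. We will capture the second by sets of logarithmic size that an optimal solution has to hit.

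For a set $F$ of free components, let

$$Q_F=\{\mathbf t:\mathbf x+\mathbf t\in[0,1]^d,\ t_i=0\text{ for }i\notin F\},$$

viewed as a full-dimensional box in $\mathbb R^F$. Using $\varrho(s)=s+\varrho(-s)=\frac12(s+|s|)$ and rescaling the neurons, we can write $\Phi(\mathbf x+\mathbf t)-\Phi(\mathbf x)=h(\mathbf t)+g(\mathbf t)$ with

$$h(\mathbf t)=\langle\mathbf v,\mathbf t\rangle+\sum_{j\in J_0}a_j'\,|\langle\mathbf u_j,\mathbf t\rangle|,\qquad g(\mathbf t)=\sum_{j\in J_1}a_j'\,\varrho(\langle\mathbf u_j,\mathbf t\rangle-1).$$

Here $J_0$ contains the neurons whose argument is zero at $\mathbf x$, and $J_1$ the others. Since $h$ is positively homogeneous and $g$ vanishes near $\mathbf 0$, we have $D(S)=0$ if and only if both $h$ and $g$ vanish on $Q_{S^c}$.

For $\mathbf u\in\mathbb Q^F$, let $a_F(\mathbf u)$ be the sum of all $a_j'$ with $j\in J_1$ and $(\mathbf u_j)_F=\mathbf u$. Put

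$$c_{\mathbf u,i}=\max\{u_i(1-x_i),-u_ix_i\}\ge0,\qquad\Delta_{\mathbf u}=c_{\mathbf u}(F)-1=\max_{\mathbf t\in Q_F}\langle\mathbf u,\mathbf t\rangle-1 .$$

The remaining kinks of $g$ form the set $U(F)=\{\mathbf u:a_F(\mathbf u)\ne0,\ \Delta_{\mathbf u}>0\}$, which has at most $m$ elements. For $\mathbf u\in U(F)$ let $q_{\mathbf u,i}=\min\{1,c_{\mathbf u,i}/\Delta_{\mathbf u}\}$. This truncation comes from the knapsack cover inequalities of Carr et al. (2000).

**Lemma 4.2.** *One can decide in polynomial time whether $h$ vanishes on $Q_F$. If it does not, one can find in polynomial time a set $T\subseteq F$ with $|T|\le2+\log_2m$ such that $h$ does not vanish on $Q_T$.*

**Lemma 4.3.** *Let $F\subseteq[d]$.*

1. *The function $g$ vanishes on $Q_F$ if and only if $U(F)=\emptyset$.*
2. *For $A\subseteq F$ we have $|U(F\setminus A)|\le|\{\mathbf u\in U(F):q_{\mathbf u}(A)<1\}|$.*
3. *One can compute in polynomial time sets $T_{\mathbf u}\subseteq F$ of size at most $\log_2m$, for $\mathbf u\in U(F)$, with the following property. Whenever $Z\subseteq F$ and $U(F\setminus Z)=\emptyset$, at least half of all $\mathbf u\in U(F)$ satisfy $q_{\mathbf u}(Z)\ge1$ or $T_{\mathbf u}\cap Z\ne\emptyset$.*

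Both lemmas are proved in the supplementary material.

*Proof of Theorem 4.1.* The lemmas let us test whether $D(\emptyset)=0$. So let $S^*$ be an optimal set of size $k\ge1$, and assume for now that $k$ is known. We grow a set $S$, starting from $\emptyset$, and always write $F=S^c$.

*First stage.* While $h$ does not vanish on $Q_F$, add the set $T$ from Lemma 4.2 to $S$. Each such $T$ meets $S^*$, since $h$ vanishes on $Q_{[d]\setminus S^*}$. The sets are disjoint, so this stage adds at most $k(2+\log_2m)$ components.

*Second stage.* Give every component a *load*, initially zero. While $U=U(F)$ is nonempty, perform the following round.

Start with $A=\emptyset$, and let $W$ always denote the current set $\{\mathbf u\in U:q_{\mathbf u}(A)<1\}$. As long as some $i\in F\setminus A$ satisfies

$$\sum_{\mathbf u\in W}q_{\mathbf u,i}\ge\frac{|U|}{8k},\tag{6}$$

add it to $A$. Over all these steps, each $\mathbf u$ contributes less than 2 to the left-hand sides of (6). Hence $|A|\le16k$. Then there are two cases.

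(a) If $|W|\le\frac34|U|$, add $A$ to $S$.

(b) Otherwise, for $\mathbf u\in W$ set $\zeta_{\mathbf u,i}=1$ on $T_{\mathbf u}$, $\zeta_{\mathbf u,i}=q_{\mathbf u,i}$ on $A\setminus T_{\mathbf u}$, and $\zeta_{\mathbf u,i}=0$ elsewhere. Raise the load of each $i\in F$ by $|U|^{-1}\sum_{\mathbf u\in W}\zeta_{\mathbf u,i}$. Add to $S$ only those components whose load is now at least 1.

By Lemma 4.3, $|U|$ never grows, and in case (a) it drops to at most $\frac34|U|$. So case (a) occurs at most $1+\log_{4/3}m$ times.

Consider a round of type (b) and let $Z=S^*\cap F$. Then $U(F\setminus Z)=\emptyset$. By Lemma 4.3, at least $|U|/4$ vectors in $W$ satisfy $q_{\mathbf u}(Z)\ge1$ or $T_{\mathbf u}\cap Z\ne\emptyset$. Each of them has $\zeta_{\mathbf u}(Z)\ge1-q_{\mathbf u}(Z\setminus A)$. Since (6) fails for all $i\in Z\setminus A$, the load on $S^*$ grows by at least

$$\frac14-\frac1{|U|}\sum_{i\in Z\setminus A}\sum_{\mathbf u\in W}q_{\mathbf u,i}\ge\frac18 .$$

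A load grows by at most 1 per round, and only while it is below 1. The load on $S^*$ thus stays below $2k$, and case (b) occurs at most $16k$ times. Each occurrence raises the total load by at most $1+\log_2m$. These rounds therefore add at most $16k(1+\log_2m)$ components.

At termination $D(S)=0$ and

$$|S|\le k(2+\log_2m)+16k(1+\log_{4/3}m)+16k(1+\log_2m)\le56k\log_2(2m).$$

As $k$ is unknown, we try all $k\in[d]$, abort any run with more than $16k$ rounds of type (b), and return the smallest result.

*Lower bound.* SET COVER on a universe $[m]$ is NP-hard to approximate within $(1-\alpha)\ln m$ (Dinur & Steurer, 2014). Given sets $E_1,\dots,E_d$ covering $[m]$, let $\mathbf x=\mathbf 1$ and $\Phi(\mathbf y)=\frac1m\sum_{j=1}^m\varrho\big(1-\sum_{i:j\in E_i}y_i\big)$. Then $D(S)=0$ exactly if $S$ indexes a cover. □

### 4.2. Few Neurons

**Proposition 4.4.** *Fix $C>0$ and $0\le\epsilon<\epsilon'<\frac12$. On shallow networks of width $m$ and path norm at most $C$, the factor 1 is achievable for $(\epsilon,\epsilon')$ in deterministic time $(2d)^{\mathcal O(m)}$ times a polynomial in the input length.*

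The proof is a dynamic programme, given in the supplementary material. Consequently, the width $d^\alpha$ in Theorem 3.1 cannot be lowered to $d^{o(1)}$ unless SAT can be solved in time $2^{n^{o(1)}}$. The hidden layer cannot be removed either, since an affine map $[0,1]^d\to[0,1]$ is a shallow network of width one and path norm at most one.

## 5. Conclusion

One hidden layer with bounded path norm suffices to make the rate-distortion function inapproximable, even with an almost maximal distortion gap. We determined the order of the optimal factor in three settings. For shallow networks, the strong hardness is caused by the probabilistic relaxation itself: the factor is logarithmic at distortion zero and nearly linear at any fixed positive distortion below $\frac12$.

All our lower bounds are worst-case statements. We leave open whether Theorem 3.7 holds for a single hidden layer when $\epsilon<\epsilon'$.

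# Supplementary Material

## A. Proof of Lemma 3.4

Represent a clause with unnegated variables $V^+$ and negated variables $V^-$ by

$$1-\prod_{i\in V^+}(1-z_i)\prod_{i\in V^-}z_i .$$

Let $P$ be the average of these polynomials. For $\mathbf z\in[0,1]^n$, the value $P(\mathbf z)$ is the expected fraction of satisfied clauses when each variable $i$ is independently true with probability $z_i$. So $0\le P\le1$ on the cube, $P=1$ at satisfying assignments, and $P\le1-\theta$ on the cube for No-instances. The polynomial

$$H=z_0+(1-z_0)P^r$$

therefore has the first three properties. It has $\mathcal O(n^r)$ monomials, since $P$ has $\mathcal O(n)$.

Let $\bar P$ arise from $P$ by taking absolute values of the coefficients. Each clause polynomial is multilinear, and its absolute coefficients sum to at most 8. Thus $\bar P(\mathbf 1)\le8$ and $\partial_i\bar P(\mathbf 1)\le5\cdot8\cdot\frac3{5n}=\frac{24}n$. The coefficients of $\bar H=z_0+(1+z_0)\bar P^r$ dominate the $|c_{\boldsymbol\mu}|$. Hence, for $i\in[n]$,

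$$\sum_{\boldsymbol\mu}|c_{\boldsymbol\mu}|\le\bar H(\mathbf 1)\le1+2\cdot8^r\le K,\qquad\sum_{\boldsymbol\mu}|c_{\boldsymbol\mu}|\mu_i\le\partial_i\bar H(\mathbf 1)\le2r8^{r-1}\frac{24}n=\frac Kn.\qquad\square$$

## B. Proof of Lemma 3.5

Choose $J\ge2$ with $(1-\delta)^{J-1}\le\delta$, and define $\lambda$ by $e^{-\lambda\tau/J}=1-\delta$. Set $\psi(j\tau/J)=(1-\delta)^j$ for $0\le j<J$, set $\psi=0$ on $[\tau,\infty)$, and interpolate linearly. On $[0,\infty)$ this function has the stated form, with $\gamma_j$ the jump of its slope at $j\tau/J$.

For $j\le J-2$ and $t\in[j\tau/J,(j+1)\tau/J]$, both $\psi(t)$ and $e^{-\lambda t}$ lie in $[(1-\delta)^{j+1},(1-\delta)^j]$, an interval of length at most $\delta$. For $t\ge(J-1)\tau/J$, both lie in $[0,\delta]$. □

## C. Proofs of Lemmas 4.2 and 4.3

We use two elementary observations.

**Kinks.** Consider an affine function plus finitely many terms $c|\ell(\mathbf t)|$ with $\ell$ affine. Suppose that one term has $c\ne0$, that its $\ell$ takes both signs on $Q_F$, and that no other term has the same zero set in $\mathbb R^F$. Then the sum does not vanish on $Q_F$. Indeed, the hyperplane $\ell=0$ meets the interior of the box, and at a generic point of this intersection exactly one term is not differentiable.

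**Splitting.** Let $V\subseteq\mathbb Q^F$ be finite and nonempty. Split $V$ according to the value of a component on which its members disagree, and continue recursively until all parts are singletons. This has two consequences.

(S1) There are $\mathbf u\in V$ and a set of at most $\log_2|V|$ components on which $\mathbf u$ differs from every other member of $V$. To find them, always follow a smallest part.

(S2) There are sets $T_{\mathbf u}$ of size at most $\log_2|V|$ such that any distinct $\mathbf u,\mathbf u'\in V$ differ somewhere on $T_{\mathbf u}\cup T_{\mathbf u'}$. To find them, mark one largest part at each split, and add the splitting component to $T_{\mathbf u}$ for all $\mathbf u$ in the other parts. Every addition at least halves the part containing $\mathbf u$. When two vectors are separated, at least one lies in an unmarked part. This is the light-edge count of Sleator & Tarjan (1983).

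*Proof of Lemma 4.2.* Restrict $h$ to $\mathbb R^F$, merge terms with proportional vectors, and discard zero terms. What remains is a linear function plus nonzero multiples of $|\langle\mathbf u,\mathbf t\rangle|$, for at most $m$ pairwise non-proportional vectors $\mathbf u$.

If none of these forms takes both signs on $Q_F$, then $h$ agrees on $Q_F$ with a linear function that we can compute. Either it is zero, or it is nonzero on some $Q_{\{i\}}$.

Otherwise, some $\langle\mathbf u_0,\cdot\rangle$ takes both signs on $Q_F$. Then one summand $u_{0,i}t_i$ can be positive and one can be negative. So the form already takes both signs on some $Q_{T_0}$ with $|T_0|\le2$. Let $V$ consist of the vectors whose restriction to $T_0$ is a nonzero multiple of $(\mathbf u_0)_{T_0}$, rescaled so that these restrictions are all equal.

Apply (S1) to get $\mathbf u\in V$ and a set $T_1$, and let $T=T_0\cup T_1$. The form $\langle\mathbf u,\cdot\rangle$ takes both signs on $Q_T$. Any other term with the same zero set in $\mathbb R^T$ would come from a member of $V$ that agrees with $\mathbf u$ on $T$, and there is none. By the observation on kinks, $h$ does not vanish on $Q_T$. □

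*Proof of Lemma 4.3.* On $Q_F$ we have $g(\mathbf t)=\sum_{\mathbf u\in U(F)}a_F(\mathbf u)\varrho(\langle\mathbf u,\mathbf t\rangle-1)$. Each argument takes both signs, and distinct vectors give distinct hyperplanes. The first claim follows from the observation on kinks.

Let $F'=F\setminus A$. For $\mathbf u'\in\mathbb Q^{F'}$ we have

$$a_{F'}(\mathbf u')=\sum_{\mathbf u:\,\mathbf u_{F'}=\mathbf u'}a_F(\mathbf u),\tag{7}$$

and each $\mathbf u$ in this sum satisfies $\Delta_{\mathbf u'}=\Delta_{\mathbf u}-c_{\mathbf u}(A)$. For $\mathbf u\in U(F)$, the conditions $c_{\mathbf u}(A)<\Delta_{\mathbf u}$ and $q_{\mathbf u}(A)<1$ are equivalent. Call $\mathbf u\in U(F)$ a *survivor* if they hold. If $\Delta_{\mathbf u'}>0$, every nonzero term of (7) comes from a survivor. So each element of $U(F')$ is the restriction of a survivor, which proves the second claim.

For the third claim, we may assume $U(F)\neq\emptyset$. Take the sets from (S2) for $V=U(F)$; they do not depend on $Z$. Let $A=Z$ and group the survivors by their restriction $\mathbf u'$. Since $\Delta_{\mathbf u'}>0$ and $U(F')=\emptyset$, the sum (7) is zero, so every group has at least two members.

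Two members of a group differ only on $Z$. By (S2), at least one of them has $T_{\mathbf u}\cap Z\ne\emptyset$. This therefore holds for all but at most one member of each group, and hence for at least half of the survivors. All other vectors in $U(F)$ have $q_{\mathbf u}(Z)\ge1$. □

## D. Proof of Proposition 4.4

We separate large from small weights, as is common for threshold functions (Servedio, 2007). Absorb constant neurons into $b_0$ and rescale so that $\|\mathbf w_j\|_1=1$ and $\sum_j|a_j|\le C$. Let $\gamma=\epsilon'-\epsilon$ and fix $\xi\le\gamma/(6C)$ with $1/\xi\in\mathbb N$. Call a component $i$ *heavy* if $|w_{j,i}|>\xi^2$ for some $j$, and *light* otherwise. There are at most $m/\xi^2$ heavy components.

The argument of neuron $j$ is $\langle\mathbf w_j,\mathbf x\rangle+b_j+\sum_{i\notin S}w_{j,i}(y_i-x_i)$. We modify it in three steps.

1. Round each free heavy $y_i$ down to a multiple of $\xi$.
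2. Replace each free light $y_i$ by $\frac12$.
3. Round each resulting light summand down to a multiple of $\xi/d$.

Each step causes an expected absolute error of at most $\xi$. For the second step, this holds because the light part has variance at most $\sum_{i\text{ light}}w_{j,i}^2\le\xi^2$. After clipping to $[0,1]$, the modified score thus differs from $\Phi(\mathbf y)$ by at most $3C\xi\le\gamma/2$ in expectation. Its distortion $\tilde D(S)$ relative to $\Phi(\mathbf x)$ satisfies $|\tilde D(S)-D(S)|\le\gamma/2$.

Now $\tilde D(S)$ depends only on the heavy part of $S$ and on the vector of the $m$ rounded light sums. It can be evaluated exactly by summing over $2^{\mathcal O(m)}$ grid points. All partial light sums lie in $\frac\xi d\mathbb Z\cap[-2,2]$, so there are $(2d)^{\mathcal O(m)}$ possible vectors. A dynamic programme over the light components finds a largest free set for each attainable vector.

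Combining these with all heavy parts, we find a smallest $S$ with $\tilde D(S)\le\epsilon+\gamma/2$. It satisfies $|S|\le R(\epsilon)$ and $D(S)\le\epsilon'$. □

## E. Other Reference Distributions and Continuous Masks

The proof of Theorem 3.1 uses only that the free components are independent, lie in $[0,1]$, and have mean at most $\frac12$. It therefore also covers the uniform distribution on $\{0,1\}^d$ and the constant baseline $\mathbf 0$.

It further covers the relaxation of Macdonald et al. (2019). There, a mask $\mathbf s\in[0,1]^d$ has size $\|\mathbf s\|_1$ and produces $y_l=s_lx_l+(1-s_l)n_l$ from a reference sample $\mathbf n$. The Yes-case is unchanged. In the No-case, $\|\mathbf s\|_1\le(1-\eta)d$ implies $N:=\sum_{l\in I_0}(1-s_l)\ge\eta d/2$. Since $\sum_{l\in I_0}(1-s_l)^2\le N$, Hoeffding's inequality again gives $\sum_{l\in I_0}(1-y_l)\ge N/4$ except with probability $e^{-N/8}$, and (5) follows as before.
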